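\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fin}{F_{\mathrm{in}}}
\newcommand{\Fout}{F_{\mathrm{out}}}

\title{Flow Networks Generate Whole Batches in Proportion to Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how closely a batch of objects produced by a generative flow network (GFlowNet) can follow a given reward. The sampling theorem of Bengio et al.\ says that a consistent flow generates each object with probability proportional to its reward. In a batch of $N$ independent draws, the counts still miss their targets by up to order $\sqrt N$. We strengthen the theorem so that it holds for the realized batch. Each member of our batch has exactly the reward-proportional distribution, and with high probability the number of visits to every state and action is within $1+\eta$ of its target, for any $\eta>0$. The sampler uses $\tilde O(N/\eta)$ rollouts of the policy on any finite directed acyclic graph, whatever its size. Exact consistency is not needed. If accumulated residuals are bounded, the horizon is $H$ and the expected flow-matching loss is $\ell$, the same conclusions hold with $\tilde O(N/\eta+H\ell N^2/\eta^2)$ rollouts. For fixed $\eta$ this is optimal up to logarithmic factors.
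\end{abstract}

\section{Introduction}

A GFlowNet builds an object $x$ through a sequence of actions, with the aim of producing $x$ with probability $R(x)/Z$, where $R$ is a positive reward and $Z$ is its sum. The method rests on a theorem of \citet[Propositions 2 and 3]{bengio21}. If a flow $F$ is conserved at every state, as it is at a global minimum of their objective, then the policy that follows $F$ visits each state $s$ with probability $F(s)/Z$. This remains true when many action sequences lead to the same state.

The theorem describes one trajectory, but the application behind it is the design of a batch of $N$ candidates for an expensive experiment. Independent draws follow the reward only roughly, even with a perfect flow. A molecular fragment that carries half of the flow is visited $N/2\pm\Theta(\sqrt N)$ times. If $N$ objects share the reward equally, about $37\%$ of them are missed and their places go to duplicates. A trained flow is also never perfect, which adds a bias to these fluctuations. Recent work bounds the bias \citep{silva25,hu26,brunswic26}, but does not reduce the fluctuations.

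\textbf{We ask for a batch in which every member has exactly the right distribution and every state is visited the right number of times, up to rounding.} On a tree this can be done by systematic sampling. On a general directed acyclic graph (DAG) it can be done by rounding the flow, but that requires reading a graph which is usually exponentially large. Rounding an empirical flow instead takes on the order of $N^2$ rollouts.

Our approach uses the fact that a flow contains more information than its policy: it also says how often each state should be visited. We compare sampled visits with these values and remove the difference by adding a circulation on previously sampled trajectories. The circulation is a linear function of the sampling error, so it introduces no bias. The corrected flow has small support and can be rounded.

Our contributions are the following.
\begin{itemize}
\item We prove a batch version of the sampling theorem (Proposition~\ref{prop:main}). It keeps the exact visit probabilities and lowers the error of all empirical visit frequencies from order $N^{-1/2}$ to $(1+\eta)/N$, with a near-linear number of rollouts. The batch has nearly the largest possible expected number of distinct objects.
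\item We prove it for inexact flows. With bounded accumulated residuals, an expected loss of $1/(NH)$ gives the same guarantees as a global minimum, at the same order of cost.
\item We show that the dependence on $N$ and on the loss is optimal up to logarithms (Proposition~\ref{prop:lower}), and that no method which only selects among rollouts achieves the result (Proposition~\ref{prop:select}).
\end{itemize}

\section{Sampling Reward-Proportional Batches from a Flow Network}

Consider a finite DAG of states, all reachable from a non-terminal root $s_0$. An allowed action $(s,a)$ leads to the state $T(s,a)$. The states without allowed actions form the terminal set $\mathcal X$. They have rewards $R(x)>0$ with sum $Z$. A trajectory goes from $s_0$ to $\mathcal X$ in at most $H$ actions.

Let $F(s,a)>0$ be an arbitrary function on the allowed actions. Define
\[
\Fin(s')=\sum_{s,a:\,T(s,a)=s'}F(s,a),\qquad
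\Fout(s)=\begin{cases}\sum_aF(s,a)&s\notin\mathcal X,\\ R(s)&s\in\mathcal X,\end{cases}\qquad
\pi(a|s)=\frac{F(s,a)}{\Fout(s)}.
\]
The residual at $s\ne s_0$ is $r(s)=\log\Fout(s)-\log\Fin(s)$, and $F$ is \emph{consistent} if $r\equiv0$. For a trajectory $\tau$ with states $s_0,\dots,s_n$ and actions $a_1,\dots,a_n$, put
\[
\mathcal L(\tau)=\sum_{t=1}^n r(s_t)^2,\qquad
w_{s_t}(\tau)=\exp\sum_{j=1}^t r(s_j),\qquad w(\tau)=w_{s_n}(\tau).
\]
Thus $\mathcal L$ is the logarithmic objective of \citet{bengio21} with its smoothing constant set to zero. We call $F$ \emph{$(\kappa,\ell)$-consistent} if
\[
\kappa^{-1}\le w_s(\tau)\le\kappa\quad\text{for all $\tau$ and all $s\in\tau$},
\qquad\text{and}\qquad \E_{\tau\sim\pi}\mathcal L(\tau)\le\ell .
\]
A consistent flow is $(1,0)$-consistent.

Drawing $x$ with probability $R(x)/Z$ and walking backwards in proportion to $F$ gives the trajectory law
\[
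\pi^*(\tau)=\frac{R(s_n)}{Z}\prod_{t=1}^n\frac{F(s_{t-1},a_t)}{\Fin(s_t)}.
\]
For a state or action $e$, let $p(e)=\pi^*(e\in\tau)$ and $F^*(e)=Zp(e)$. This is the consistent flow with the same backward policy as $F$ \citep{bengio23}. It satisfies $F^*(x)=R(x)$, and it equals $F$ when $F$ is consistent.

A \emph{rollout} is an independent trajectory from $\pi$, together with the values of $F$, $\Fin$ and $\Fout$ along it. These are the values needed to evaluate $\mathcal L(\tau)$. Our sampler has no other access to the network. We count real arithmetic operations at unit cost. For a batch of $N$ trajectories, $N_e$ denotes the number that pass through $e$.

\subsection{Balanced Batches}

We want $N_e$ to be within a constant of $Np(e)$ for every $e$. Let us first see why two natural methods fall short, even for a consistent flow.

The first is to average $M$ rollouts and round the resulting flow to $N$ trajectories. For a state with $p(s)=1/2$, the count before rounding has standard deviation $N/(2\sqrt M)$. So $M$ must be of order $N^2$.

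The second is to select a well-balanced batch from a pool of rollouts, as thinning and resampling methods do. This can require a pool that is exponentially large in the horizon.

\begin{proposition}\label{prop:select}
For every $H$ there is a network of horizon $H$ with a consistent flow and the following property. For $N\ge32$, the probability that one can choose $N$ of $M$ rollouts, with repetition allowed, so that $|N_s-Np(s)|<2$ for all states $s$ is at most $M^N(11/12)^H$.
\end{proposition}

The proof is in Appendix~\ref{app:proofs}. A sampler must therefore recombine trajectories at the states they share. Doing so gives our main result.

\begin{proposition}[Main result]\label{prop:main}
Let $F$ be $(\kappa,\ell)$-consistent, let $N\ge1$ be an integer, and let $\eta,\delta\in(0,1]$. Put
\[
\Delta=\min(1,\sqrt{H\ell}),\qquad \Lambda=\log\frac{4\kappa NH}{\eta\delta}.
\]
There is a sampler which, given $N,H,\kappa,\ell,\eta,\delta$, uses in expectation
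\begin{equation}\label{eq:cost}
O\!\left(\kappa^4\Lambda^3\Big(\frac N\eta+\frac{\Delta^2N^2}{\eta^2}\Big)\right)
\end{equation}
rollouts, with an absolute implied constant. It runs in time polynomial in $H$ and the number of rollouts, and returns trajectories $\sigma_1,\dots,\sigma_N$ with the following properties.

\noindent(a) For every $i$ and every state or action $e$, $\Pr(e\in\sigma_i)=F^*(e)/Z$. In particular, $\sigma_i$ ends at $x$ with probability exactly $R(x)/Z$.

\noindent(b) With probability at least $1-\delta$, simultaneously for all states and actions $e$,
\[
\Big\lfloor \frac{NF^*(e)}Z-\eta\Big\rfloor\le N_e\le\Big\lceil \frac{NF^*(e)}Z+\eta\Big\rceil .
\]

\noindent(c) Let $D=\sum_{x\in\mathcal X}\min(1,NR(x)/Z)$. If $\eta\le1/2$, the expected number of distinct terminal states in the batch is at least $(1-\delta)(1-2\eta)D$. For any sampler satisfying (a) it is at most $D$.
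\end{proposition}

For a consistent flow, (a) is the conclusion of the original theorem, and the cost is $O(\Lambda^3N/\eta)$. By (b), the batch contains every object with $R(x)/Z\ge(1+\eta)/N$, and it never repeats a state with $p(s)\le(1-\eta)/N$. Part (b) also gives $|N_e-Np(e)|<1+\eta$. The constant $1$ cannot be lowered: when all the values $Np(x)$ are tiny, any object in the batch exceeds its target by almost $1$.

\subsection{Correcting a Sampled Flow}

It is convenient to treat states and actions alike. Replace each state $s$ by an arc $s^-\to s^+$ and each action $(s,a)$ by an arc $s^+\to T(s,a)^-$. Merge the vertices $x^+$, $x\in\mathcal X$, into one sink, and call $s_0^-$ the source. Trajectories are now exactly the source--sink paths. They have at most $h=2H+1$ arcs, so $\sum_ep(e)\le h$.

Write $\one_\tau$ for the indicator vector of the arcs of $\tau$. For a vector $b$ on arcs, $\partial b(v)$ is its outflow minus its inflow at the vertex $v$, and $b$ is a \emph{circulation} if $\partial b=0$. For a function $\varphi$ on vertices and an arc $e$ from $u$ to $v$, write $\nabla\varphi(e)=\varphi(u)-\varphi(v)$.

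We need three ingredients. The first is an unbiased estimate of $p$ whose noise is controlled by the loss. Let $\tilde p(e)=\Fout(s)/\Fout(s_0)$ if $e$ is a state $s$, and $\tilde p(e)=F(s,a)/\Fout(s_0)$ if $e$ is an action $(s,a)$. In both cases let $w_e=w_s$. A \emph{draw} is a pair $(\tau,q)$, obtained from independent trajectories $\tau\sim\pi^*$ and $\tau'\sim\pi$ by setting
\begin{equation}\label{eq:q}
q(e)=\tilde p(e)+\big(1-w(\tau')\big)\one_\tau(e)+\big(w(\tau')-w_e(\tau')\big)\one_{\tau'}(e).
\end{equation}
We can evaluate $q$ on any arc that has appeared in a rollout.

\begin{proposition}\label{prop:draw}
A draw can be generated from at most $\kappa^2+1$ rollouts in expectation. It satisfies
\[
\E q=p,\qquad \|q-p\|_\infty\le4\kappa,\qquad \E\|q-p\|_\infty^2\le16\kappa^2\Delta^2 .
\]
\end{proposition}

\begin{proof}
For a path from the root to a state $s=s_n$, telescoping gives
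\[
w_s\prod_{t=1}^n\pi(a_t|s_{t-1})=\tilde p(s)\prod_{t=1}^n\frac{F(s_{t-1},a_t)}{\Fin(s_t)}.
\]
The product on the right sums to $1$ over all such paths, since it is the law of the backward walk from $s$. Hence $\E_\pi[w_e\one_\tau(e)]=\tilde p(e)$ for states. Multiplying by $\pi(a|s)$ gives the same for actions.

For a terminal $s$ the identity reads $\pi(\tau)w(\tau)=z\pi^*(\tau)$, where $z=Z/\Fout(s_0)=\E_\pi w\ge1/\kappa$. Accepting a rollout with probability $w/\kappa$ therefore yields a sample of $\pi^*$ after $\kappa/z\le\kappa^2$ trials on average. Taking expectations in \eqref{eq:q} gives $\E q=\tilde p+(1-z)p+zp-\tilde p=p$.

The numbers $1$, $w(\tau')$ and $w_e(\tau')$ lie in $[1/\kappa,\kappa]$. Their logarithms differ by at most $\sqrt{H\mathcal L(\tau')}$, by Cauchy--Schwarz. So $u=q-\tilde p$ satisfies $\|u\|_\infty\le2\kappa\min(1,\sqrt{H\mathcal L(\tau')})$, and $\E\|u\|_\infty^2\le4\kappa^2\Delta^2$. Both bounds follow from $q-p=u-\E u$.
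\end{proof}

The second ingredient is a linear way to reroute an error. It is a form of the oblivious routing theorem of \citet{racke08}. Appendix~\ref{app:proofs} states that theorem and derives this form.

\begin{proposition}[R\"acke]\label{prop:route}
There is an absolute constant $C_0\ge2$ with the following property. Given a weakly connected graph with $m\ge1$ arcs and capacities $c(e)>0$, one can compute in polynomial time a linear map $A$ on arc vectors such that $\partial(Ab)=\partial b$ for all $b$. Moreover, for each arc $e$ there is a vertex function $\varphi_e$ with
\begin{equation}\label{eq:route}
\frac{(Ab)(e)}{c(e)}=\sum_{f}b(f)\nabla\varphi_e(f)\ \text{ for all }b,
\qquad \sum_fc(f)|\nabla\varphi_e(f)|\le C_0\log(2m).
\end{equation}
\end{proposition}

The third ingredient is the key estimate. It says that a small sample has enough capacity to absorb the error made by a fresh trajectory. Let $\nu$ be the average of the indicators of $M$ independent trajectories from $\pi^*$. For $\theta\in(0,1]$ put
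\begin{equation}\label{eq:Kc}
K=\{e:\nu(e)\ge\theta\},\qquad c(e)=\min(\nu(e),\theta).
\end{equation}
We say that $\nu$ is \emph{$\theta$-good} if the following hold.
\begin{itemize}
\item[(G1)] $\nu(e)<\max(6p(e),\theta)$ for every arc $e$.
\item[(G2)] $\nu(e)\ge p(e)/2$ whenever $p(e)\ge\theta/6$.
\item[(G3)] For every vertex function $\varphi$,
\[
\E_{\tau\sim\pi^*}\Big|\sum_{e\in K}\big(\one_\tau(e)-p(e)\big)\nabla\varphi(e)\Big|\le36\sum_ec(e)|\nabla\varphi(e)|.
\]
\end{itemize}
Both sides of (G3) depend only on the values of $\varphi$ at sampled vertices.

\begin{proposition}\label{prop:good}
The probability that $\nu$ is not $\theta$-good is at most $4(18h/\theta)^4\exp(-M\theta/192)$.
\end{proposition}

The proof is in Appendix~\ref{app:proofs}. The constant in (G3) does not depend on $H$, although the sum may have of order $H$ nonzero indicator terms. This is why the horizon enters the first term of \eqref{eq:cost} only through a logarithm.

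\subsection{The Batch Sampler}

The sampler works in rounds of increasing weight and accuracy. The error of each round is rerouted through the trajectories of the round before. Let $C\ge3$ be a large absolute constant, let $J=\lceil\log_2(26N/\eta)\rceil$, and set
\[
\theta_k=2^{-k},\qquad
\mu_k=\frac{4^k}{\sum_{j=0}^J4^j},\qquad
M_k=\Big\lceil C\Lambda^3\Big(\frac{\kappa}{\theta_k}+\frac{\kappa^2\Delta^2}{\theta_k^2}\Big)\Big\rceil .
\]

\begin{enumerate}
\item \textbf{Sample.} For each round $k=0,\dots,J$, make $M_k$ fresh independent draws $(\tau_i,q_i)$. Let $\nu_k$ be the average of their indicators $\one_{\tau_i}$.

\item \textbf{Correct.} Set $S_0=0$. For $k=1,\dots,J$, define $K$ and $c$ by \eqref{eq:Kc} with $\nu=\nu_{k-1}$ and $\theta=\theta_k$. Let $A$ be the map of Proposition~\ref{prop:route} on the support of $\nu_{k-1}$, with capacities $c$. Start from $S_k=0$ and go through the draws of round $k$ in order. At draw $i$, let
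\[
d_i=(\one_{\tau_i}-q_i)\one_K.
\]
If the current $S_k$ satisfies $|S_k(e)|\le M_k\nu_{k-1}(e)/8$ for all $e$, add $Ad_i-d_i$ to $S_k$. Otherwise leave $S_k$ unchanged.

\item \textbf{Round.} Let $g=\sum_{k=0}^J\mu_k(\nu_k+S_k/M_k)$. Round $Ng$ to an integer flow without bias, as described below. Decompose it into $N$ paths and return them in uniformly random order.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We have $2^J\le52N/\eta$. Summing the $M_k$ and applying Proposition~\ref{prop:draw} gives \eqref{eq:cost}. All computations take place on sampled arcs and take polynomial time.

The support of each $\nu_k$ is weakly connected and has at most $hM_J$ arcs. So the bound in \eqref{eq:route} is always at most
\[
\alpha:=C_0\log(2hM_J)=O(\Lambda\log C).
\]
Here and below, implied constants do not depend on $C$. In round $k$ we have $c=\theta_k$ on $K$, so \eqref{eq:route} gives
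\begin{equation}\label{eq:sup}
\frac{|(Ab)(e)|}{c(e)}\le\frac{\alpha\|b\|_\infty}{\theta_k}
\qquad\text{for every $b$ supported on $K$.}
\end{equation}

\emph{Step 1: $g$ is always a nonnegative unit flow.}
Each $Ad_i-d_i$ is a circulation, and $\sum_k\mu_k=1$. Hence $g$ is conserved and has value $1$.

Proposition~\ref{prop:draw} gives $\|d_i\|_\infty\le5\kappa$. We have $c\le\nu_{k-1}$ everywhere and $\nu_{k-1}\ge\theta_k$ on $K$. So \eqref{eq:sup} yields
\[
|(Ad_i-d_i)(e)|\le\frac{10\kappa\alpha}{\theta_k}\,\nu_{k-1}(e)\le\frac{M_k}{8}\,\nu_{k-1}(e)
\]
as soon as $C\Lambda^3\ge80\alpha$, which holds for large $C$. The test in the correction stage then ensures $|S_k|\le M_k\nu_{k-1}/4$ at all times. Since $\mu_k=4\mu_{k-1}$, we get $\mu_kS_k/M_k\ge-\mu_{k-1}\nu_{k-1}$. Summing over $k$ shows that $g\ge0$.

\emph{Step 2: $\E g=p$.}
The set $K$, the map $A$ and the outcome of the test at draw $i$ are all determined before that draw. Given the past, $d_i$ has mean zero by Proposition~\ref{prop:draw}. As $A$ is linear, each increment of $S_k$ has conditional mean zero. Thus $\E S_k=0$, while $\E\nu_k=p$.

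\emph{Step 3: $\|g-p\|_\infty\le\eta/N$ with probability at least $1-\delta$.}
We have $M_k\theta_{k+1}\ge C\Lambda^3/2$. By Proposition~\ref{prop:good}, the probability that some $\nu_k$, $0\le k\le J$, fails to be $\theta_{k+1}$-good is at most $\exp(O(\Lambda)-C\Lambda^3/384)$. For large $C$ this is at most $\delta/2$.

Fix $k\ge1$ and write $\nu=\nu_{k-1}$, $\theta=\theta_k$, $M=M_k$. Condition on the earlier rounds and on $A$, and suppose that $\nu$ is $\theta$-good. For a draw $(\tau,q)$ with $d=(\one_\tau-q)\one_K$, consider the centered variables
\begin{equation}\label{eq:three}
\frac{(Ad)(e)}{c(e)}\quad(\nu(e)>0),\qquad
\frac{d(e)}{\nu(e)}\quad(e\in K),\qquad
\frac{q(e)-p(e)}{\theta}\quad(e\in K).
\end{equation}
Each is bounded in absolute value by $\beta=5\kappa\alpha/\theta$. We claim that each has second moment at most
\[
v=72\alpha^2\Big(\frac1\theta+\frac{\kappa^2\Delta^2}{\theta^2}\Big).
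\]
The first variable equals $Y_1-Y_2$, where
\[
Y_1=\sum_{f\in K}(\one_\tau(f)-p(f))\nabla\varphi_e(f),\qquad
Y_2=\sum_{f\in K}(q(f)-p(f))\nabla\varphi_e(f).
\]
We have $|Y_1|\le\alpha/\theta$ by \eqref{eq:sup}, and $\E|Y_1|\le36\alpha$ by (G3). Hence $\E Y_1^2\le36\alpha^2/\theta$. By \eqref{eq:sup} and Proposition~\ref{prop:draw}, $\E Y_2^2\le16\alpha^2\kappa^2\Delta^2/\theta^2$. This proves the claim for the first variable. For $e\in K$, (G2) and $\nu(e)\ge\theta$ give $p(e)\le2\nu(e)$. So $\E d(e)^2\le4\nu(e)+32\kappa^2\Delta^2$, which proves it for the second. For the third it follows from Proposition~\ref{prop:draw}.

We use the maximal form of Bernstein's inequality \citep{freedman75}. For $M$ independent centered variables bounded by $\beta$, with second moments at most $v$, some partial sum exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2Mv+2\beta y/3))$. For $y=M/16$ this is
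\[
2\exp\Big(-\frac{M}{512(v+\beta/48)}\Big)\le2\exp\Big(-\frac{C\Lambda^3}{40000\,\alpha^2}\Big)
\le2\exp\Big(-\Omega\Big(\frac{C\Lambda}{\log^2C}\Big)\Big).
\]
Over all rounds there are at most $3JhM_J=\exp(O(\Lambda\log C))$ variables in \eqref{eq:three}. So for large $C$, with probability at least $1-\delta$, every $\nu_k$ is $\theta_{k+1}$-good and all these partial sums are at most $M_k/16$ in absolute value. We work on this event.

In round $k$, every partial sum of the $(Ad_i-d_i)(e)$ is at most $M(c(e)+\nu(e))/16\le M\nu(e)/8$ in absolute value. Hence no correction is skipped. With bars denoting averages over the round,
\[
\nu_k+S_k/M=(\nu_k-\bar d)+A\bar d,\qquad \|A\bar d\|_\infty\le\theta/16 .
\]
On $K$ we have $\nu_k-\bar d=\bar q$, which is within $\theta/16$ of $p$. Off $K$ we have $\bar d=0$. There (G2) for $\nu_{k-1}$ gives $p(e)<2\theta$, and then (G1) for $\nu_k$ gives $\nu_k(e)<12\theta$. In both cases
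\[
|\nu_k(e)+S_k(e)/M_k-p(e)|\le13\theta_k .
\]
This also holds trivially for $k=0$. Since $\mu_k\le4^{k-J}$,
\[
\|g-p\|_\infty\le13\sum_{k=0}^J4^{k-J}2^{-k}\le26\cdot2^{-J}\le\eta/N .
\]

\emph{Step 4: rounding.}
We use randomized cycle cancelling \citep{gandhi06,kang15}. The flow $Ng$ has integer divergence, so no vertex meets exactly one arc with a non-integer value. If such arcs exist, they therefore contain an undirected cycle. Let $t_+,t_->0$ be the amounts that can be pushed around this cycle in its two directions before some arc reaches an integer. Push $t_+$ in the first direction with probability $t_-/(t_++t_-)$, and otherwise push $t_-$ in the second. This preserves divergences and expectations, and makes one more arc integral.

Repeating gives an integer flow $(N_e)$ of value $N$ with
\[
N_e\in\{\lfloor Ng(e)\rfloor,\lceil Ng(e)\rceil\},\qquad \E[N_e\mid g]=Ng(e).
\]
It is nonnegative and the graph is acyclic, so it is a sum of $N$ source--sink paths. After shuffling, $\Pr(e\in\sigma_i)=\E N_e/N=p(e)$ by Step 2. This is (a), and Step 3 gives (b).

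\emph{Step 5: diversity.}
Under (a), $\Pr(N_x\ge1)\le\min(1,Np(x))$, which gives the upper bound in (c). For our sampler, the expected number of distinct terminal states given $g$ is
\[
\sum_x\min(1,Ng(x))=N-\sum_x(Ng(x)-1)_+ .
\]
Likewise $D=N-\sum_x(Np(x)-1)_+$. On the event of Step 3, replacing $p$ by $g$ raises each positive part by at most $\eta$, and raises it only if $Np(x)>1-\eta$. There are at most $D/(1-\eta)\le2D$ such $x$. So the displayed sum is at least $(1-2\eta)D$ on that event, which proves (c).
\end{proof}

\subsection{The Cost of an Inexact Flow}

Fix $\kappa$ and $\eta$. The first term of \eqref{eq:cost} matches the size of the output up to logarithms. The second term is also necessary, even for an algorithm that knows the graph and $\pi$ in advance. We allow such an algorithm to \emph{probe} trajectories of its choice, adaptively. A probe reveals $F$, $\Fin$ and $\Fout$ along the trajectory, so it can simulate a rollout.

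\begin{proposition}\label{prop:lower}
Let $\Delta=\min(1,\sqrt{H\ell})$ and suppose that $N\Delta\ge112$. There is a family of $(3,\ell)$-consistent pairs $(F,R)$, with a common graph of horizon $H$ and a common policy $\pi$, for which the following holds. Suppose that on each member an algorithm returns, with probability at least $3/4$, a batch with $|N_x-NR(x)/Z|<2$ for all $x\in\mathcal X$. Then on some member it makes $\Omega(\Delta^2N^2)$ probes in expectation.
\end{proposition}

The proof is in Appendix~\ref{app:proofs}. Up to logarithms, $\ell=1/(NH)$ is thus the largest loss that guarantees a balanced batch at near-linear cost.

\section{Related Work}

The sampling theorem of \citet{bengio21} has been extended to other balance conditions \citep{malkin22,bengio23}, to continuous spaces \citep{lahlou23} and to graphs with cycles \citep{brunswic24}. Quantitative versions bound the bias of an inexact flow. \citet{silva25} study the effect of local imbalance. \citet{hu26} bound the symmetric KL divergence by the square root of the expected loss, under a coverage condition. \citet{brunswic26} bounds total variation by difference losses, and shows that ratio-based flow matching admits no such bound on cycles. These results describe the law of one sample, whereas Proposition~\ref{prop:main} also controls the realized batch. The weight identity in Proposition~\ref{prop:draw} is the one behind trajectory balance \citep{malkin22}, and property (a) on its own follows from it by standard rejection sampling. What is new is obtaining (a) and (b) together at cost \eqref{eq:cost}.

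On trees, balanced batches with correct marginals come from systematic sampling \citep{madow49}. For sequence models this idea appears in arithmetic sampling \citep{vilnis23} and in related quasi-Monte Carlo schemes \citep{li26}. The guarantee relies on each state corresponding to a single interval of $[0,1]$. In a DAG a state can correspond to exponentially many intervals. Rotor walks \citep{holroyd10} attain error $O(1/N)$ on finite Markov chains, with constants that involve sums over the whole chain. Unbiased rounding of an explicitly given flow is classical \citep{raghavan87,gandhi06,kang15}, and it is our last step. To our knowledge, Proposition~\ref{prop:main} is the first unbiased rounding with constant error on every arc from a near-linear number of sampled paths.

Adjusting a sample linearly so that it matches known totals is the idea of calibration in survey sampling \citep{deville92}. Thinning methods use known means to extract a low-discrepancy set from few random points \citep{dwivedi19,ezeunala26}. They select among samples, so Proposition~\ref{prop:select} applies to them when they are run on trajectories.

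Our tools come from graph algorithms. The use of the routing of \citet{racke08} to project linearly onto circulations follows \citet{kelner14}. The proof of Proposition~\ref{prop:good} adapts the cut sampling argument of \citet{karger99}, and represents a Markov chain by independent lists of moves, as in \citet{wilson96}. \citet{goel10} used cut sampling to find perfect matchings in regular bipartite graphs in sublinear time, without prescribing marginals.

\section{Discussion \& Limitations}

We have shown that flow matching supports a stronger conclusion than correct sampling probabilities. At a polylogarithmic overhead, one can make a whole batch proportional to the flow at every state, up to rounding. When accumulated residuals are bounded, a nonzero loss changes only the cost of sampling, and we have determined that cost up to logarithms.

\textbf{Limitations.} The sampler needs valid bounds $\kappa$ and $\ell$. The bound $\kappa$ is a worst-case condition, which the average-case bias bounds of \citet{hu26} do not require, and we say nothing about how training attains it. Exactness holds for the visit probabilities of states and actions, not for the law of an entire trajectory. The members of the batch are dependent, so statistics other than these counts may have larger variance than under independent sampling. Our constants are large and we report no experiments. We do not know whether the slack $\eta$ can be removed at near-linear cost, or whether the power of $\Lambda$ can be lowered.

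\appendix
\section{Appendix}
\subsection{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:select}]
Place $H$ layers of two states after the root, with an action from each state to both states of the next layer. Give the two terminal states equal rewards and split the flow evenly everywhere. A rollout is then a uniform element of $\{\pm1\}^H$, and $p(s)=1/2$ for $s\ne s_0$.

Fix nonnegative integer multiplicities $n_1,\dots,n_M$ with sum $N$. In a given layer the two counts are $(N\pm Y)/2$, where $Y=\sum_in_i\xi_i$ and the $\xi_i$ are independent uniform signs. We have $\E Y^2=\sum_in_i^2\ge N\ge32$ and $\E Y^4\le3(\E Y^2)^2$. The Paley--Zygmund inequality gives
\[
\Pr(|Y|\ge4)\ge\Pr(Y^2\ge\tfrac12\E Y^2)\ge1/12 .
\]
The layers are independent, so all of them have $|Y|<4$ with probability at most $(11/12)^H$. There are at most $M^N$ choices of multiplicities.
\end{proof}

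\begin{proof}[Proof of Proposition~\ref{prop:route}]
We may merge parallel arcs, adding their capacities, and afterwards divide the routed flow among them in proportion to capacity. Regard the graph as undirected, and let $c(U)$ be the capacity of the cut defined by a vertex set $U$.

A \emph{decomposition tree} is a rooted tree whose leaves are the vertices of the graph. Each node is mapped to a vertex, each leaf to itself. Each tree edge $t$ is mapped to a path $P_t$ from the image of its lower endpoint to the image of its upper endpoint. Let $U_t$ be the set of leaves below $t$. \citet{racke08} proves that, for a connected graph on $n$ vertices, one can compute in polynomial time decomposition trees $\mathcal T_j$ and convex weights $\omega_j$ such that
\begin{equation}\label{eq:racke}
\sum_j\omega_j\sum_{t\in\mathcal T_j:\ e\in P_t}c(U_t)\le O(\log n)\,c(e)\qquad\text{for every }e.
\end{equation}

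Let $\vec P_t$ be the signed unit flow along $P_t$, and define
\[
Ab=\sum_j\omega_j\sum_{t\in\mathcal T_j}\Big(\sum_{v\in U_t}\partial b(v)\Big)\vec P_t,
\qquad
\varphi_e=\frac1{c(e)}\sum_j\omega_j\sum_{t\in\mathcal T_j}\vec P_t(e)\,\one_{U_t}.
\]
In each tree the contributions to the divergence cancel at internal nodes. This includes the root, because $\sum_v\partial b(v)=0$. A leaf $v$ contributes $\partial b(v)$. Hence $\partial(Ab)=\partial b$.

The identity $\sum_{v\in U}\partial b(v)=\sum_fb(f)\nabla\one_U(f)$ gives the first part of \eqref{eq:route}. The second follows from \eqref{eq:racke} and the triangle inequality, since $\sum_fc(f)|\nabla\one_U(f)|=c(U)$ and $n\le2m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:good}]
We may assume that the stated bound is less than $1$, so that $M\theta\ge1$. Put $\lambda=\theta/6$ and call the arcs of $B=\{e:p(e)\ge\lambda\}$ \emph{heavy}. This set is deterministic, contains the arc of $s_0$, and has at most $h/\lambda$ elements. We use two Chernoff bounds for a sum $X$ of independent indicators:
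\[
\Pr(X\ge t)\le(3\E X/t)^t\quad(t>\E X),\qquad \Pr(X\le\E X/2)\le\exp(-\E X/8).
\]

\emph{Frequencies.} With $a=\max(6p(e),\theta)$,
\[
\Pr(\nu(e)\ge a)\le(3p(e)/a)^{Ma}\le\frac{3p(e)}\theta\,2^{1-M\theta}.
\]
Summing over all arcs, (G1) fails with probability at most $(h/\lambda)2^{-M\theta}$. Summing the lower tail over heavy arcs, (G2) fails with probability at most $(h/\lambda)\exp(-M\lambda/8)$. When both hold, we have $K\subseteq B$ and
\begin{equation}\label{eq:compare}
c=\nu\ \text{ off }B,\qquad \lambda\le2c\ \text{ on }B,\qquad p\le2c\ \text{ on }B\setminus K .
\end{equation}

\emph{A graph on the heavy arcs.} Let $V$ consist of the sink and the endpoints of the heavy arcs, so $n=|V|\le3h/\lambda=18h/\theta$. On a trajectory, each heavy arc is followed by a \emph{gap}. This is the possibly empty subpath from its head to the tail of the next heavy arc, or to the sink if there is no next heavy arc. Every trajectory is the concatenation of its heavy arcs and its gaps.

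Let $Q(u,v)$ be the expected number of gaps from $u$ to $v$ in one trajectory of $\pi^*$. Let $\hat Q(u,v)$ be the average number in the sample. Define an undirected weighted multigraph $\Gamma$ on $V$ with an edge of weight $\lambda$ for each heavy arc and an edge of weight $Q(u,v)$ for each pair $(u,v)$. Define $\hat\Gamma$ in the same way from $\hat Q$. For a nonempty proper subset $U$ of $V$, write $\Gamma(U)$ and $\hat\Gamma(U)$ for the cut weights, and $Q(U)$ and $\hat Q(U)$ for the parts due to gaps.

Every cut satisfies $\Gamma(U)\ge\lambda$. This is clear if a heavy arc crosses it. Otherwise, take a vertex $v\in V$ on the side opposite to the source. It is visited with probability at least $\lambda$, and every trajectory that visits it has a gap whose endpoints are separated by $U$. So $Q(U)\ge\lambda$.

\emph{The sample preserves cuts.} We show that, with high probability,
\begin{equation}\label{eq:cuts}
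\hat\Gamma(U)\ge\Gamma(U)/8\qquad\text{for all }U.
\end{equation}
The probability $\pi^*(\tau)$ is proportional to a product of arc weights. Hence, given a prefix that ends with an arc $e$, the law of the remainder depends only on $e$. For each heavy arc $e$, prepare an infinite list of independent copies of what follows $e$, namely the gap together with the next heavy arc, if any. Take the lists to be independent. Generate the $M$ trajectories by reading the next unused entry of the list of $e$ whenever $e$ is traversed. They are then independent with law $\pi^*$.

Let $X_U$ count the gaps whose endpoints are separated by $U$, among the first $\lceil Mp(e)/2\rceil$ entries of the list of $e$, summed over $e\in B$. This is a sum of independent indicators with $\E X_U\ge MQ(U)/2$. If (G2) holds, all these entries are read, so $\hat Q(U)\ge X_U/M$.

If $Q(U)\le\Gamma(U)/2$, the heavy arcs alone give $\hat\Gamma(U)\ge\Gamma(U)/2$. Otherwise $\E X_U\ge M\Gamma(U)/4$, and
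\[
\Pr\big(X_U<M\Gamma(U)/8\big)\le\exp(-M\Gamma(U)/32).
\]
The cut counting theorem \citep{karger96} says that a weighted graph on $n$ vertices with minimum cut at least $\lambda>0$ has at most $n^{2j}$ cuts of weight at most $j\lambda$, for each integer $j\ge1$. Group the cuts according to $j\lambda\le\Gamma(U)<(j+1)\lambda$. The probability that (G2) holds and \eqref{eq:cuts} fails is then at most
\[
\sum_{j\ge1}n^{2(j+1)}\exp(-jM\lambda/32)\le\sum_{j\ge1}\big(n^4\exp(-M\lambda/32)\big)^j\le2n^4\exp(-M\lambda/32).
\]
The last step uses our initial assumption, which makes the ratio at most $1/2$. The three failure probabilities add up to at most the stated bound.

\emph{From cuts to (G3).} Suppose that (G1), (G2) and \eqref{eq:cuts} hold. Fix $\varphi$ and put $W=\sum_ec(e)|\nabla\varphi(e)|$. Apply \eqref{eq:cuts} to the sets $\{v\in V:\varphi(v)>t\}$ and integrate over $t$. This gives
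\begin{align*}
\sum_{u,v}Q(u,v)|\varphi(u)-\varphi(v)|
&\le8\lambda\sum_{e\in B}|\nabla\varphi(e)|+8\sum_{u,v}\hat Q(u,v)|\varphi(u)-\varphi(v)|\\
&\le8\lambda\sum_{e\in B}|\nabla\varphi(e)|+8\sum_{e\notin B}\nu(e)|\nabla\varphi(e)|\ \le\ 16W.
\end{align*}
The second step is the triangle inequality along each sampled gap, and the third is \eqref{eq:compare}.

Now let $Y=\sum_{e\in K}\one_\tau(e)\nabla\varphi(e)$ with $\tau\sim\pi^*$. The sum of $\nabla\varphi$ over all arcs of $\tau$ is the constant $y_0=\varphi(\text{source})-\varphi(\text{sink})$. So $y_0-Y$ is the contribution of the gaps of $\tau$ and of its arcs in $B\setminus K$. By \eqref{eq:compare},
\[
\E|Y-y_0|\le\sum_{u,v}Q(u,v)|\varphi(u)-\varphi(v)|+\sum_{e\in B\setminus K}p(e)|\nabla\varphi(e)|\le18W.
\]
Therefore $\E|Y-\E Y|\le2\E|Y-y_0|\le36W$, which is (G3).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
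The root has one action of flow $1$, leading to a terminal state $x_0$ of reward $1$. It has $m$ further actions of flow $1/m$, leading to disjoint chains of $H$ states each. Given signs $\xi_1,\dots,\xi_m$, choose the flows and the reward on chain $i$ so that each of its states has residual $\xi_i\Delta/H$. Its reward is then $\exp(\xi_i\Delta)/m$.

The policy does not depend on the signs, and a probe reveals at most one sign. We have $|\log w_s|\le\Delta\le1$ and $\mathcal L\le\Delta^2/H\le\ell$, so every member is $(3,\ell)$-consistent. If $\bar\xi$ is the average sign, then
\[
\frac{NR(x_0)}Z=\frac NZ,\qquad Z=1+\cosh\Delta+\bar\xi\sinh\Delta,\qquad Z^2<14 .
\]

Let $\gamma=56/(N\Delta)\le1/2$. Consider two priors, under which the signs are independent with mean $+\gamma$ and $-\gamma$ respectively. For $m$ large, we have $\bar\xi\ge\gamma/2$ under the first and $\bar\xi\le-\gamma/2$ under the second, each with probability at least $0.99$. The quantity $N/Z$ decreases in $\bar\xi$, and its values at $\bar\xi=\pm\gamma/2$ differ by at least $N\gamma\Delta/14=4$. Comparing $N_{x_0}$ with the midpoint of these two values therefore identifies the prior with probability at least $0.74$ under each.

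By Pinsker's inequality, the KL divergence between the two laws of the algorithm's transcript is at least $2(0.48)^2$. Each newly revealed sign contributes $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$ to this divergence, and other probes contribute nothing. By the chain rule, the expected number of probes under the first prior is at least $0.15/\gamma^2=\Omega(\Delta^2N^2)$. The same bound then holds for some fixed choice of signs.
\end{proof}

\end{document}
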